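# Robust estimation of sparse covariance matrices from a few sample covariance matrices

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For high-dimensional data with few finite moments, one sample covariance matrix is a poor pilot estimator, whereas the entrywise median of about $\log p$ of them is a good one. This paper studies what lies in between. A sample of $n$ mean-zero vectors in dimension $p\ge n$, with bounded coordinatewise moments of order $m\in(2,4]$, is split into a fixed number $K$ of equal blocks, and only the $K$ sample covariance matrices are kept. For covariance matrices with at most $s$ nonzero entries per row, the minimax spectral norm error is of order
$$s\,n^{2/m-1}\min\{(p/s)^{1/K},\,n^{1/(K-1)}\}^{2/m}$$
whenever this is at most one, up to a power of $\log p/\log n$. Under four moments, no function of two matrices is uniformly consistent once $p\ge sn^2$. Three matrices give the rate $sn^{-1/4}$ for $s\le n^{1/4}$ in any polynomial dimension, which no entrywise rule can do. For polynomial $p$ and a fixed confidence level, entrywise error $\{(\log p)/n\}^{1/2}$ requires of order $\log p$ blocks under four moments, but only three blocks under eight moments, even without sparsity.

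*Some key words*: Heavy tail; Median of means; Minimax lower bound; Pilot estimator; Sparse covariance matrix; Summary statistic.

## 1. INTRODUCTION

Large datasets are often stored or shared only through their sample covariance matrices, one for each site or batch. For mean-zero Gaussian data nothing is lost, and thresholding estimates a covariance matrix $\Sigma^*$ with $s$ nonzero entries per row at the optimal spectral norm rate $s\{(\log p)/n\}^{1/2}$ (Bickel & Levina, 2008; Cai & Zhou, 2012). Under finite moments, the guarantees for the thresholded sample covariance matrix restrict $p$ to a power of $n$ determined by the number of moments (Cai & Liu, 2011; Chen et al., 2013).

Avella-Medina et al. (2018) removed this restriction. They showed that thresholding attains the Gaussian rate when applied to any pilot estimator $\tilde\Sigma$ for which
$$\|\tilde\Sigma-\Sigma^*\|_{\max}\le C\{(\log p)/n\}^{1/2}\tag{1}$$
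with high probability. By their Proposition 1, the sample covariance matrix can violate (1) under four moments. By their Proposition 5, the median-of-means estimator satisfies (1) when the number of blocks is of order $\log p$. Both statements concern particular estimators. They leave open whether another function of the sample covariance matrix would succeed, and whether far fewer blocks would do.

Later robust estimators, such as those of Ke et al. (2019) and Abdalla & Zhivotovskiy (2026), use the individual observations. Bounds for merging block estimates by a median or an M-estimator have failure probabilities that decay exponentially in the number of blocks (Lerasle & Oliveira, 2011; Minsker & Strawn, 2017), so a union bound over entries again calls for $\log p$ blocks. Lower bounds for distributed covariance estimation, such as those of Rahmani et al. (2025), restrict the number of bits sent. We know of no earlier minimax theory for arbitrary functions of $K$ heavy-tailed sample covariance matrices.

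We prove a lower bound for all such functions. For fixed $K$, $2<m\le4$ and sparse $\Sigma^*$, we match it up to a power of $\log p/\log n$ whenever $p\ge n$ and the rate is at most one. The lower bound stops growing with the dimension at $p/s=n^{K/(K-1)}$. The reason is that a block has fewer than $n$ observations. When many more than $n$ variables contain outliers, most of them share an outlying observation with other variables, and a short linear combination cancels it. Only about $n$ variables per block escape this cancellation, and the other $K-1$ blocks need to protect only those.

We write $[p]=\{1,\ldots,p\}$ and $e_u$ for the $u$th coordinate vector. For a vector $f$, $\|f\|_0$ is its number of nonzero entries. For a matrix $A$, $\|A\|_2$ is the spectral norm, $\|A\|_{\max}$ is the largest absolute entry, and $A[f]=f^{\mathrm T}Af$.

## 2. LOWER BOUNDS FOR BLOCK ESTIMATORS

For $m>2$, let $\mathcal P_m$ be the set of laws of $X\in\mathbb R^p$ with $E(X)=0$ and $\max_uE|X_u|^m\le1$. For $s\in[p]$, let $\mathcal S(s)$ be the set of symmetric matrices with at most $s-1$ nonzero off-diagonal entries in each row. Let $\mathcal P_m(s)$ consist of the laws in $\mathcal P_m$ whose covariance matrix $\Sigma^*=(\sigma^*_{uv})$ lies in $\mathcal S(s)$.

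Independent copies $X_1,\ldots,X_n$ of $X$ are divided into fixed blocks $\mathcal B_1,\ldots,\mathcal B_K$ of size $N=n/K$, and
$$S_k=N^{-1}\sum_{i\in\mathcal B_k}X_iX_i^{\mathrm T}\quad(k=1,\ldots,K).$$
A *block estimator* is any measurable function of $(S_1,\ldots,S_K)$. It may depend on $n$, $p$, $s$, $m$ and the confidence level. Put
$$\tau=n^{2/m-1}\min\{(p/s)^{1/K},\,n^{1/(K-1)}\}^{2/m}.\tag{2}$$
Here and below, a power with $K-1$ in the denominator of its exponent is read as $+\infty$ when $K=1$.

**THEOREM 1.** *For each $m>2$ there is $c>0$ such that the following statements hold whenever $1\le K\le c\log\min(n,p/s)$.*

(i) *For every block estimator $\hat\Sigma$ there is a law in $\mathcal P_m(s)$ under which*
$$\mathrm{pr}\{\|\hat\Sigma-\Sigma^*\|_2\ge cs\min(1,K^{1-2/m}\tau)\}\ge1/2.$$
*The same is true for $\|\hat\Sigma-\Sigma^*\|_{\max}$ with the factor $s$ removed.*

(ii) *For every block estimator $\hat\Omega$ there is a law in $\mathcal P_m(s)$, with the eigenvalues of $\Sigma^*$ in $[c,1]$ and $\Omega^*=(\Sigma^*)^{-1}\in\mathcal S(s)$, under which*
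$$\mathrm{pr}\{\|\hat\Omega-\Omega^*\|_2\ge c\min(1,sK^{1-2/m}\tau)\}\ge1/2.$$

For $K=1$ and $m=4$, this extends Proposition 1 of Avella-Medina et al. (2018) to every function of the sample covariance matrix: none is uniformly consistent when $p\ge n$, even for diagonal $\Sigma^*$. Since $K$ may grow, the theorem also shows that their number of blocks has the smallest possible order in polynomial dimension.

**COROLLARY 1.** *Let $n\le p\le n^a$ for a fixed $a$. Suppose that a sequence of block estimators satisfies* (1)*, with fixed $C$, with probability exceeding $1/2$ under every law in $\mathcal P_4(1)$. Then $K\ge c'\log p$ for all large $n$, where $c'>0$ depends only on $a$ and $C$.*

For rules that treat the entries separately, such as the entrywise median of $S_1,\ldots,S_K$, the second term in the minimum in (2) is absent.

**PROPOSITION 1.** *Let $m>2$ and $p\ge4^K$. Suppose that, for each $u$, $\hat\sigma_{uu}$ is a function of the $(u,u)$ entries of $S_1,\ldots,S_K$ alone. Then under some law in $\mathcal P_m(1)$,*
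$$\mathrm{pr}\Big[\max_u|\hat\sigma_{uu}-\sigma^*_{uu}|\ge\tfrac18\min\{1,n^{2/m-1}p^{2/(mK)}\}\Big]\ge1/2.$$

## 3. ESTIMATION FROM A FIXED NUMBER OF BLOCKS

### 3·1. *Sparse covariance matrices*

Write $L=\log p/\log n$, which is bounded when $p$ is polynomial in $n$.

**THEOREM 2.** *Fix $m\in(2,4]$, $K\ge1$ and $\delta\in(0,1)$. There are constants $C$ and $n_0$, depending only on $m$, $K$ and $\delta$, such that if $p\ge n\ge n_0$ and $s\tau\le1$, then some block estimator satisfies*
$$\inf_{\mathcal P_m(s)}\mathrm{pr}\big(\|\hat\Sigma-\Sigma^*\|_2\le CL^6s\tau\big)\ge1-\delta.$$

For $K\ge2$, the estimator exploits the fact that outliers can inflate an empirical quadratic form but can hardly deflate it; see Oliveira (2016). Thus $\Sigma^*$ lies approximately below every $S_k$ in sparse directions. We take an approximately greatest sparse matrix with this property, as defined in (8) and (9) below.

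When $K\ge2$ and $p/s\ge n^{K/(K-1)}$,
$$s\tau=s\,n^{-(1-2/m')},\qquad m'=m(1-1/K).$$
With the raw data and $m<4$ moments, Theorem 3 of Avella-Medina et al. (2018) gives the rate $s\{(\log p)/n\}^{1-2/m}$. Apart from logarithms, keeping only $K$ matrices therefore has the effect of losing a fraction $1/K$ of the moments. For $m=4$, the rates for $K=3,4,5$ are $sn^{-1/4}$, $sn^{-1/3}$ and $sn^{-3/8}$.

**COROLLARY 2.** *Fix $m\in(2,4]$, $K$ and $s$. Let $p\ge sn^2$ and $\log p=n^{o(1)}$. A block estimator that is uniformly consistent in spectral norm over $\mathcal P_m(s)$ exists if and only if $K>m/(m-2)$.*

### 3·2. *A pilot estimator without sparsity*

The polynomial dependence on $p$ can also be removed for arbitrary $\Sigma^*$, with a weaker exponent.

**THEOREM 3.** *Fix $m>2$, $K\ge3$ and $\delta\in(0,1)$, and let $r=\lfloor(K-1)/2\rfloor$. There are constants $C$ and $n_0$, depending only on $m$, $K$ and $\delta$, such that if $p\ge n\ge n_0$, then some symmetric block estimator satisfies*
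$$\inf_{\mathcal P_m}\mathrm{pr}\Big(\|\tilde\Sigma-\Sigma^*\|_{\max}\le CL^{10}\big[\{(\log p)/n\}^{1/2}+n^{2(r+1)/(mr)-1}\big]\Big)\ge1-\delta.$$

If $m>4$ and $p$ is polynomial in $n$, then (1) holds with probability $1-\delta$ using $K=2\lceil4/(m-4)\rceil+1$ blocks, whatever the degree of the polynomial. For $m\ge8$, three blocks suffice. By Corollary 1, no fixed number suffices at $m=4$.

## 4. PROOFS

*Proof of Theorem 1.* Rare large values are the usual source of heavy-tailed lower bounds (Bubeck et al., 2013; Devroye et al., 2016). Here we allow at most one per observation, so that cross-products cannot expose them.

Let $C_0=56\mathrm e^4$ and
$$g=\big\lfloor\min\{p/s,\,(4C_0)^{-2}N^{K/(K-1)}\}\big\rfloor,\qquad\alpha=C_0g^{-1/K},\qquad\rho=\alpha/N.$$
The condition on $K$ gives $\min(p/s,N)\ge\exp\{K/(2c)\}$. Hence, for small $c$,
$$g\ge2,\qquad\alpha\le1/8,\qquad g\rho\le1/4,\qquad K\exp(-N/8)\le1/8.$$
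Put $b^2=\min(\beta,\rho^{-2/m}/N)$, with $\beta=1$ for (i) and $\beta=1/s$ for (ii). Since $K^{1/(K-1)}\le2$ for $K\ge2$, $b^2$ is at least a constant multiple of $\min(\beta,K^{1-2/m}\tau)$.

Let $\theta=\{1-(g-1)\rho\}/2\in[3/8,1/2]$. Let $\nu$ be the law on $\{0,\ldots,N\}$ with mass function proportional to $\exp(-|x-N\theta|/N^{1/2})$. Its normalizing constant is at most $4N^{1/2}$. A *spike in coordinate $l$* is a vector $\pm bV^{1/2}e_l\in\mathbb R^g$ with $V\sim\nu$; all signs are independent and symmetric.

Define laws $Q_0,\ldots,Q_g$ for a vector $Y\in\mathbb R^g$ as follows. Under $Q_0$, $Y$ is a spike in coordinate $l$ with probability $\rho$ for each $l\in[g]$, and is zero otherwise. Under $Q_j$ with $j\ge1$, $Y$ is a spike in coordinate $l$ with probability $\rho$ for each $l\ne j$, equals $\pm be_j$ with probability $\theta$, and is zero with probability $\theta$. Under $Q_j$ the coordinates are centred and uncorrelated, $E|Y_l|^m\le1$ for all $l$, and
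$$\mathrm{var}(Y_j)\ge3b^2/8,\qquad\mathrm{var}(Y_l)\le\alpha b^2\le b^2/8\quad(l\ne j).\tag{3}$$

Within a block, $\sum_iY_iY_i^{\mathrm T}=b^2\mathrm{diag}(F_1,\ldots,F_g)$ for integers $F_l$. Fix $j\ge1$. Let $Z$ record $F_j$, together with the position, coordinate and value of $V$ of each spike outside coordinate $j$. Then $Z$ determines all the $F_l$.

Consider a value $z$ that is possible under $Q_j$. Let $N_0$ be the number of observations not listed as spikes, and let $w$ be the product of $\rho\nu(V)$ over the listed spikes. If $N_0\ge N/2$, then
$$Q_j(Z=z)=w(2\theta)^{N_0}\binom{N_0}{F_j}2^{-N_0}\le w(2\theta)^{N_0}N_0^{-1/2},$$
$$Q_0(Z=z)\ge wN_0\rho(2\theta-\rho)^{N_0-1}\nu(F_j).$$
The second line counts only outcomes with exactly one spike in coordinate $j$. As $\{1-\rho/(2\theta)\}^N\ge5/6$,
$$Q_j(Z=z)\le14\alpha^{-1}\exp(|F_j-N\theta|/N^{1/2})\,Q_0(Z=z).$$

Under $Q_j$, $F_j$ and $N_0$ are binomial with $N$ trials and success probabilities $\theta$ and $2\theta$. By Markov's inequality, the sum of $|F_j-N\theta|/N^{1/2}$ over the blocks is at most $4K$ with probability at least $7/8$. By Hoeffding's inequality, $N_0\ge N/2$ in every block with probability at least $7/8$. On the intersection of these events, the likelihood ratio for all $K$ blocks is at most $(14\mathrm e^4/\alpha)^K\le g/4$. Thus any possibly randomized rule $\hat\jmath$ based on the $K$ Gram matrices satisfies
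$$\frac1g\sum_{j=1}^gQ_j(\hat\jmath=j)\le\frac14+\frac14\sum_{j=1}^gQ_0(\hat\jmath=j)\le\frac12.\tag{4}$$

Let $\Lambda$ be a $p\times g$ matrix whose columns are indicators of disjoint sets of size $s$. Set $X=a(\Lambda Y+\xi)$, where $\xi$ is an independent standard Gaussian vector and $a^{-1}=1+(E|\xi_1|^m)^{1/m}$. Under $Q_j$, the law of $X$ is in $\mathcal P_m(s)$; call its covariance matrix $\Sigma_j$.

Two $N\times g$ data matrices with the same Gram matrix differ by a left orthogonal factor, and such a factor preserves the law of the Gaussian noise matrix. The conditional law of $S_k$ given the $Y_i$ therefore depends only on $\sum_{i\in\mathcal B_k}Y_iY_i^{\mathrm T}$. Hence (4) applies to rules based on $S_1,\ldots,S_K$.

By (3), for $j\ne l$,
$$\|\Sigma_j-\Sigma_l\|_2\ge a^2sb^2/4,\qquad\|\Sigma_j-\Sigma_l\|_{\max}\ge a^2b^2/4.$$
Applying (4) to the index of the $\Sigma_j$ nearest to $\hat\Sigma$ proves (i). When $\beta=1/s$, the matrices $\Sigma_j$ are block diagonal with eigenvalues in $[a^2,1]$. Their inverses lie in $\mathcal S(s)$ and satisfy $\|\Sigma_j^{-1}-\Sigma_l^{-1}\|_2\ge\|\Sigma_j-\Sigma_l\|_2$, which proves (ii). □

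*Proof of Corollary 1.* There is nothing to prove if $K>c\log n$. Otherwise, Theorem 1 with $s=1$ gives $Kn^{1/K}\le C'\log n$ for large $n$. With $x=(\log n)/K$, this reads $\mathrm e^x/x\le C'$, so $x$ is bounded. □

*Proof of Proposition 1.* Let $\alpha=2p^{-1/K}\le1/2$, $\rho=\alpha/N$ and $b^2=\min(1,\rho^{-2/m}/N)$. Consider two laws in $\mathcal P_m(1)$ with independent symmetric coordinates. Under the first, $X_u=\pm b$. Under the second, $X_u=\pm bN^{1/2}$ with probability $\rho$ and is zero otherwise, so its variance is at most $b^2/2$.

If $\hat\sigma_{uu}(b^2,\ldots,b^2)\le3b^2/4$ for some $u$, the error under the first law is always at least $b^2/4$. Otherwise, the error under the second law is at least $b^2/4$ whenever some coordinate has exactly one nonzero value in every block. Each coordinate does so with probability at least $(\alpha/2)^K=1/p$, so this happens with probability at least $1-\mathrm e^{-1}$. □

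*Proof of Theorem 2.* We use three lemmas. Lemma 1 controls $\Xi_k=S_k-\Sigma^*$ in sparse directions. Lemma 2 shows that $O(n)$ variables suffice to cancel the outliers of all the others. Lemma 3 concerns the norm in which candidate estimators are compared.

From now on $p\ge n\ge n_0$, and $C$ denotes constants depending only on $m$, $K$ and $\delta$. Put
$$\zeta=\frac1{4K^2},\quad h=n^{(1+\zeta)/m},\quad\varepsilon_n=\Big(\frac{\log p}n\Big)^{1/2}+\frac{h^2\log p}n,\quad M_{ku}=\max_{i\in\mathcal B_k}|X_{iu}|.$$

**LEMMA 1.** *Under any law in $\mathcal P_m$ with $m>2$, the following hold with probability at least $1-C/p$. For each $u$, at most $CL$ observations have $|X_{iu}|>h$. For all $k$, $f$, $u$ and $v$,*
$$-C\Big(\varepsilon_n+\frac{L\|f\|_0h^2}n\Big)\|f\|_1^2\le\Xi_k[f]\le C\varepsilon_n\|f\|_1^2+\frac{CL\|f\|_0}n\max_{i\in\mathcal B_k}(X_i^{\mathrm T}f)^2,\tag{5}$$
$$|(\Xi_k)_{uv}|\le C\varepsilon_n+CLM_{ku}M_{kv}/n.\tag{6}$$

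*Proof.* A given variable has $j$ or more absolute values above $h$ with probability at most $(nh^{-m})^j=n^{-\zeta j}$. This is at most $p^{-2}$ for $j=\lceil2L/\zeta\rceil$.

Let $\check X_{iu}=X_{iu}1(|X_{iu}|\le h)$, with corresponding block matrices $\check S_k$. The product $\check X_{iu}\check X_{iv}$ is bounded by $h^2$ and has second moment at most $\max(1,h^4/n)$. Its mean differs from $\sigma^*_{uv}$ by at most $2h^{2-m}\le2h^2/n$. Bernstein's inequality and a union bound give $\max_k\|\check S_k-\Sigma^*\|_{\max}\le C\varepsilon_n$ with probability at least $1-C/p$.

Finally,
$$S_k[f]-\check S_k[f]=N^{-1}\sum_{i\in\mathcal B_k}\{(X_i^{\mathrm T}f)^2-(\check X_i^{\mathrm T}f)^2\}.$$
At most $CL\|f\|_0$ summands are nonzero, and $|\check X_i^{\mathrm T}f|\le h\|f\|_1$. This gives (5). The same count for a single entry gives (6). □

**LEMMA 2.** *Fix a law in $\mathcal P_m$, a set of rows $\mathcal R\subset[n]$, an integer $r\ge1$ and $T>0$. Using only the rows in $\mathcal R$, one can assign to every $\mathcal A\subset[p]$ a subset $W(\mathcal A)\subset\mathcal A$ and a label, good or bad, with the following properties.*

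(i) *We have $|W(\mathcal A)|\le r2^rn$, and each fixed $\mathcal A$ is bad with probability at most $n(r2^rnT^{-m})^r$.*

(ii) *If $u\notin W(\mathcal A\cup\{u\})$, then $\mathcal A$ and $\mathcal A\cup\{u\}$ have the same label.*

(iii) *If $\mathcal A$ is good, then $\mathcal R$ has a partition into classes of size at most $r$ such that, for each $u\in\mathcal A$ and each class $Z$, some vector $w_{u,Z}$ supported on $W(\mathcal A)$ satisfies*
$$\max(\|w_{u,Z}\|_0,\|w_{u,Z}\|_1)\le r\,r!,\qquad\max_{i\in\mathcal R}|X_i^{\mathrm T}w_{u,Z}-X_{iu}1(i\in Z)|\le r\,r!\,T.$$

*Proof.* For $D\subset\mathcal R$ with $1\le|D|\le r$, write $X_{D,u}=(X_{iu})_{i\in D}$. Among the subsets of $\mathcal A$ that index a basis of the span of $\{X_{D,u}:u\in\mathcal A\}$, let $W(D,\mathcal A)$ have the largest Gram determinant. Ties are broken by a fixed ordering of the subsets of $[p]$. This is a barycentric spanner in the sense of Awerbuch & Kleinberg (2008). It has at most $r$ elements, and by Cramer's rule every $X_{D,u}$ with $u\in\mathcal A$ has coefficients in $[-1,1]$ in this basis. Deleting from $\mathcal A$ an index outside $W(D,\mathcal A)$ leaves the basis unchanged.

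Say that $D$ *points to* a row $j\in\mathcal R\setminus D$ if $|X_{jv}|>T$ for some $v\in W(D,\mathcal A)$. Call a set of rows *closed* if none of its subsets points outside it. Intersections of closed sets are closed, so each row $i$ lies in a smallest closed set $\mathrm{cl}(i)$.

From each row $i$, run the following search. Start with $\{i\}$. While the current set has at most $r$ elements and is not closed, add the smallest outside row to which one of its subsets points. Call $\mathcal A$ bad if some search reaches $r+1$ rows. Let $W(\mathcal A)$ be the union of the $W(D,\mathcal A)$ over all subsets $D$ of visited sets of size at most $r$. The sets visited in one search are nested, so $|W(\mathcal A)|\le r2^rn$. If $u\notin W(\mathcal A\cup\{u\})$, the searches for $\mathcal A\cup\{u\}$ and $\mathcal A$ agree step by step, which proves (ii).

If $\mathcal A$ is bad, there are distinct rows $i_0,\ldots,i_r$ such that each $i_l$ with $l\ge1$ is pointed to by a subset of its predecessors. Given the data in the preceding rows, this requires one of at most $r2^r$ specified entries of an independent row to exceed $T$ in absolute value. The conditional probability is at most $r2^rT^{-m}$. Summing over at most $n^{r+1}$ sequences proves (i).

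Now let $\mathcal A$ be good. Every row added in the search from $i$ belongs to $\mathrm{cl}(i)$, so the search ends at $D=\mathrm{cl}(i)$, and $|D|\le r$. Expanding $X_{D,u}$ in the chosen basis gives a vector $w$ supported on $W(\mathcal A)$, with at most $r$ nonzero entries, all in $[-1,1]$. Since $D$ is closed,
$$|X_j^{\mathrm T}w-X_{ju}1(j\in D)|\le rT\quad(j\in\mathcal R).$$

Put two rows in the same class when they have the same closure. As $j\in\mathrm{cl}(i)$ implies $\mathrm{cl}(j)\subset\mathrm{cl}(i)$, the set $\mathrm{cl}(i)$ is the disjoint union of the class of $i$ and of classes with strictly smaller closures. By induction on $t=|\mathrm{cl}(i)|$, the indicator of the class of $i$ is a signed sum of at most $1+(t-1)(t-1)!\le t!$ indicators of closures. The corresponding signed sum of the vectors $w$ satisfies (iii). □

We apply Lemma 2 with $r<K$ and $T^m=Cn^{1+1/r}$, where $C$ is large enough that $T\ge h$ and the probability in (i) is at most $\delta/16$. On the event of Lemma 1, if $\mathcal A$ is good and $u\in\mathcal A$, then at most $CL$ classes contain a row with $|X_{iu}|>T$. Let $w_u$ be the sum of the $w_{u,Z}$ over these classes. There is a deterministic integer $\ell\le CL$, exceeding both $r\,r!$ and the number of summands, such that
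$$\|w_u\|_0+1\le\ell,\qquad\|w_u\|_1+1\le\ell,\qquad\max_{i\in\mathcal R}|X_i^{\mathrm T}(e_u-w_u)|\le\ell T.\tag{7}$$

Next, give the pair $(u,v)$ weight $\mu_{uv}=s$ if $u=v$ and $\mu_{uv}=1$ otherwise. For $q\ge2$, define
$$\|A\|_{(q)}=\Big(s^{-2}\sum_{u,v}\mu_{uv}|A_{uv}|^q\Big)^{1/q},\qquad\|A\|_*=\inf_{A=A'+A''}\big(\|A'\|_{\max}+\|A''\|_{(q)}\big).$$
The norm $\|\cdot\|_*$ is monotone in the absolute values of the entries, and $A'$ and $A''$ may be taken to vanish wherever $A$ does.

For $\Gamma\in\mathcal S(s)$, let $G(\Gamma)$ be the set of pairs with $u=v$ or $\Gamma_{uv}\ne0$. Each of its rows and columns has total weight at most $2s$. For $\Gamma,\Gamma'\in\mathcal S(s)$ and $\Delta=\Gamma'-\Gamma$, let $\Psi(\Gamma,\Gamma')$ be the matrix that vanishes outside $G(\Gamma)$ and, on $G(\Gamma)$, has entries
$$\max(0,\Delta[e_u+e_v],\Delta[e_u-e_v])=(\Delta_{uu}+\Delta_{vv}+2|\Delta_{uv}|)_+.$$
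Write $\bar\Delta_u=s^{-1}\sum_v|\Delta_{uv}|$.

**LEMMA 3.** *For $\Gamma,\Gamma'\in\mathcal S(s)$ and $\Delta=\Gamma'-\Gamma$:*

(i) $\|\Delta\|_{\max}\le s^{2/q}\|\Delta\|_*$ *and* $\|\Delta\|_2\le3s\|\Delta\|_*$;

(ii) *the matrix equal to $\bar\Delta_u+\bar\Delta_v$ on $G(\Gamma)$ and zero elsewhere has $\|\cdot\|_*$-norm at most $6\|\Delta\|_*$;*

(iii) $\|\Delta\|_*\le\|\Psi(\Gamma,\Gamma')\|_*+\|\Psi(\Gamma',\Gamma)\|_*$.

*Proof.* Write $\Delta=A'+A''$, where both parts have at most $2s$ nonzero entries in each row and column, and put $a=\|A''\|_{(q)}$. Then $\|A''\|_{\max}\le s^{2/q}a$ and $\|A'\|_2\le2s\|A'\|_{\max}$. The entries of $A''$ of absolute value at most $a$ form a matrix of spectral norm at most $2sa$. The other entries have sum of squares at most $a^{2-q}s^2a^q=s^2a^2$. This proves (i).

For $x\in\mathbb R^p$, let $H(x)$ have entries $x_u+x_v$ on $G(\Gamma)$ and zero elsewhere. Then
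$$\|H(x)\|_{\max}\le2\|x\|_\infty,\qquad\|H(x)\|_{(q)}\le3s^{-1/q}\|x\|_q.$$
Define $\bar A'$ and $\bar A''$ in the same way as $\bar\Delta$. We have $\|\bar A'\|_\infty\le2\|A'\|_{\max}$ and, by Hölder's inequality, $s^{-1/q}\|\bar A''\|_q\le2a$. This proves (ii).

Because diagonal entries have weight $s$, the same bounds give $\|H(\mathrm{diag}\,A)\|_*\le3\|A\|_*$ for every $A$. Put $\Psi=\Psi(\Gamma,\Gamma')$ and $\Psi'=\Psi(\Gamma',\Gamma)$. Since $\Psi'_{uu}=4(-\Delta_{uu})_+$, on $G(\Gamma)$ we have
$$|\Delta_{uv}|\le\Psi_{uv}/2+(\Psi'_{uu}+\Psi'_{vv})/8.$$
The inequality with $\Psi$ and $\Psi'$ exchanged holds on $G(\Gamma')$, and $\Delta$ vanishes outside these two sets. As $1/2+3/8<1$, (iii) follows. □

We now prove Theorem 2, working on the event of Lemma 1. Since $s\tau\le1$ and $m\le4$, we have $s\le n^{1/2}$. The minimum in (2) is therefore at least $n^{1/(2K)}$, so that $h^2/n\le\tau$ and $\varepsilon_n\le CL\tau$.

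Each estimator below is an arbitrary element of a set determined by $S_1,\ldots,S_K$, and is zero if that set is empty. The sets have Borel graphs, so universally measurable selections exist.

*Case* 1: $K=1$. Choose $\Gamma\in\mathcal S(s)$ for which there is a nonnegative vector $x$ with
$$\|x\|_m^m\le2np/\delta,\qquad|(S_1-\Gamma)_{uv}|\le CL(\tau+x_ux_v/n)\quad(u,v\in[p]).$$
By (6) and Markov's inequality, $\Sigma^*$ qualifies with $x_u=M_{1u}$, outside an event of probability $\delta/2$.

The difference of two qualifying matrices is supported on a symmetric set $G$ with at most $2s$ pairs per row. Its entries are bounded by $CL(\tau+z_uz_v/n)$, where $z$ is the sum of their two vectors $x$. For a unit vector $y$,
$$\sum_{(u,v)\in G}z_uz_v|y_uy_v|\le\sum_{(u,v)\in G}y_u^2z_v^2\le(2s)^{1-2/m}\|z\|_m^2\le Cns\tau.$$
Hence the difference has spectral norm at most $CLs\tau$.

*The estimator for $K\ge2$.* For parameters $q$, $d$, $\lambda$ and $t$ given below, let
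$$\mathcal F=\{\Gamma\in\mathcal S(s):\ \Gamma[f]\le S_k[f]+\lambda\|f\|_1^2\text{ for all }k\text{ and all }f\text{ with }\|f\|_0\le d\}.\tag{8}$$
Let $\hat\Sigma$ be any $\Gamma\in\mathcal F$ such that
$$\|\Psi(\Gamma,\Gamma')\|_*\le t+\|\Gamma'-\Gamma\|_*/4\quad\text{for all }\Gamma'\in\mathcal F.\tag{9}$$
By Lemma 3, two such matrices differ by at most $4t$ in $\|\cdot\|_*$, and thus by at most $12st$ in spectral norm. It remains to show that $\Sigma^*\in\mathcal F$ and that $\Sigma^*$ satisfies (9) with $t=CL^6\tau$.

Take any $\Gamma'\in\mathcal F$, and write $\Delta=\Gamma'-\Sigma^*$ and $\Psi=\Psi(\Sigma^*,\Gamma')$. By (8),
$$\Delta[f]\le\Xi_k[f]+\lambda\|f\|_1^2\quad(k\in[K],\ \|f\|_0\le d).\tag{10}$$
Let $\mathcal K$ be a nonempty set of blocks and set $q=m|\mathcal K|/2$. For $d\ge2$, (5) and (10) give
$$\Psi_{uv}\le4\lambda+CL\tau+CL\,Y_{uv},\qquad Y_{uv}=n^{-1}\min_{k\in\mathcal K}\max(M_{ku},M_{kv})^2.\tag{11}$$
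Independence of the blocks implies
$$E\{(nY_{uv})^q\}\le\prod_{k\in\mathcal K}E(M_{ku}^m+M_{kv}^m)\le(2n)^{|\mathcal K|}.$$
Suppose that $G$ is a set of pairs of total weight at most $\omega$, independent of the blocks in $\mathcal K$. By Markov's inequality, with probability at least $1-\delta/4$, the restriction $Y_G$ of $(Y_{uv})$ to $G$ satisfies
$$\|Y_G\|_{(q)}\le Cn^{2/m-1}(\omega/s^2)^{1/q}.\tag{12}$$

*Case* 2: $K\ge2$ *and* $(p/s)^{1/K}\le n^{1/(K-1)}$. Take $\mathcal K=[K]$, so that $q=mK/2>2$, and take $d=2$ and $\lambda=CL\tau$. Then $\Sigma^*\in\mathcal F$ by (5). For $G=G(\Sigma^*)$ and $\omega=2sp$, the right-hand side of (12) is at most $C\tau$. Thus (11) gives $\|\Psi\|_*\le CL\tau$, and (9) holds.

*Case* 3: $K\ge2$ *and* $(p/s)^{1/K}>n^{1/(K-1)}$. Take $\mathcal K=\{2,\ldots,K\}$, so that
$$q=m(K-1)/2,\qquad\tau=n^{2/m-1+1/q}=n^{K/q-1}.$$
As $\tau\le1$, we have $2\le K\le q\le2K$. Apply Lemma 2 with $\mathcal R=\mathcal B_1$ and $r=K-1$, so that $T^2/n\le C\tau$. Set
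$$R=576\ell^2s,\qquad J=\lceil64\ell^2s^{2/q}\rceil,\qquad d=2\ell J.$$
Since $s\le1/\tau\le n^{1/2-1/q}$ and $2\zeta/m\le2/q^2$, we have $s^{2/q}h^2/n\le\tau$. Therefore (5) gives $\Sigma^*\in\mathcal F$ with $\lambda=CL^4\tau$.

We first show that the outliers of most variables can be cancelled in many different ways. Let $\mathcal A$ contain each index of $[p]$ independently with probability $1/R$. Write $\mathrm{pr}_{\mathcal A}$ for probability over $\mathcal A$ with the data fixed. By Fubini's theorem and Markov's inequality, $\mathrm{pr}_{\mathcal A}(\mathcal A\text{ is bad})\le1/4$ outside a data event of probability $\delta/4$.

Conditionally on $u\in\mathcal A$, the set $\mathcal A$ has the law of $\mathcal A\cup\{u\}$. As in the sampling lemma of Gärtner & Welzl (2001), it follows that
$$\sum_u\mathrm{pr}_{\mathcal A}\{u\in W(\mathcal A\cup\{u\})\}=R\sum_u\mathrm{pr}_{\mathcal A}\{u\in W(\mathcal A)\}\le Rr2^rn.$$
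Let $U$ be the set of indices whose summand on the left exceeds $1/4$. Then $|U|\le CL^2sn$, and $U$ depends only on the first block.

The pairs of $G(\Sigma^*)$ that have an index in $U$ have total weight at most $4s|U|\le CL^2s^2n$. By (11) and (12), outside a further event of probability $\delta/4$, the restriction of $\Psi$ to these pairs has $\|\cdot\|_*$-norm at most $CL^4\tau$.

For $u\notin U$, the event that $\mathcal A$ is good and $u\notin W(\mathcal A\cup\{u\})$ has $\mathrm{pr}_{\mathcal A}$-probability at least $1/2$. On this event $\mathcal A\cup\{u\}$ is good by Lemma 2(ii), and it supplies a vector $w_u$ that satisfies (7) and is supported on $\mathcal A$. Conditioning on the event gives a random vector $w_u$ that always satisfies (7), and each of whose coordinates is nonzero with probability at most $2/R$.

Fix $(u,v)\in G(\Sigma^*)$ with $u,v\notin U$, and fix a sign. With the data still fixed, draw independent copies $f_1,\ldots,f_J$ of $(e_u-w_u)\pm(e_v-w_v)$, and let $\hat f$ be their average. Applying (5) and (7) to $f_i+f_j$ and $f_i-f_j$ shows that $|f_i^{\mathrm T}\Xi_1f_j|\le CL^4\tau$ for all $i$ and $j$. Hence $\Xi_1[\hat f]\le CL^4\tau$. Since $\|\hat f\|_0\le d$ and $\|\hat f\|_1\le2\ell$, (10) yields $\Delta[\hat f]\le CL^6\tau$ for every draw.

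We now average over the draws, which is Maurey's empirical method as used by Oliveira (2016). Write $\bar f=e_u\pm e_v-\bar w$ for the mean of $f_1$. The mean of $\Delta[\hat f]$ equals $(1-1/J)\Delta[\bar f]$ plus $1/J$ times the mean of $\Delta[f_1]$. Therefore
$$\Delta[\bar f]\le CL^6\tau+8\ell^2\|\Delta\|_{\max}/J.$$
Moreover, $\|\bar w\|_1\le2\ell$ and $\|\bar w\|_\infty\le4\ell/R$, so $\|\bar w\|_2^2\le8\ell^2/R$. From the identity
$$\Delta[e_u\pm e_v]=\Delta[\bar f]+2(e_u\pm e_v)^{\mathrm T}\Delta\bar w-\Delta[\bar w]$$
we obtain
$$\Psi_{uv}\le CL^6\tau+\frac{8\ell^2}J\|\Delta\|_{\max}+\frac{8\ell s}R(\bar\Delta_u+\bar\Delta_v)+\frac{8\ell^2}R\|\Delta\|_2.$$
Adding the pairs that meet $U$ and applying Lemma 3(i) and (ii) gives
$$\|\Psi\|_*\le CL^6\tau+\Big(\frac{8\ell^2s^{2/q}}J+\frac{48\ell s}R+\frac{24\ell^2s}R\Big)\|\Delta\|_*\le CL^6\tau+\frac14\|\Delta\|_*.$$
None of the events used depends on $\Gamma'$, so $\Sigma^*$ satisfies (9).

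In all three cases the failure probability is at most $C/p+\delta/2\le\delta$. □

*Proof of Corollary 2.* For $K=1$ we have $\tau\ge1$. For $K\ge2$ we have $\tau=n^{2K/\{m(K-1)\}-1}$, whose exponent is negative exactly when $K>m/(m-2)$. Necessity follows from Theorem 1. Sufficiency follows from Theorem 2 on letting $\delta$ tend to zero slowly. □

*Proof of Theorem 3.* Apply Lemma 2 with $\mathcal R=[n]$, $\mathcal A=[p]$ and $r=\lfloor(K-1)/2\rfloor$. Let $T$ and $\ell$ be as in (7), and put
$$\eta=CL^4\big[\{(\log p)/n\}^{1/2}+T^2/n\big].$$
Let $\tilde\Sigma$ be any symmetric matrix $\Gamma$ with the following two properties.

(a) For all $k$, $(S_k-\Gamma)[f]\ge-\eta$ whenever $\max(\|f\|_0,\|f\|_1)\le2\ell$.

(b) Each $e_u$ is a sum of at most $\ell$ vectors $f$ with $\max(\|f\|_0,\|f\|_1)\le\ell$, each of which satisfies $(S_k-\Gamma)[f]\le\eta$ for more than half of the blocks.

With probability at least $1-\delta$, the event of Lemma 1 holds and $[p]$ is good. Since $h^2\log p\le CLT^2$, (5) then shows that $\Sigma^*$ satisfies (a). For (b), decompose $e_u$ into $e_u-w_u$ and the summands $w_{u,Z}$ of $w_u$. Each of these vectors has $|X_i^{\mathrm T}f|\le\ell T$ for all but at most $r$ rows. By (5), $\Xi_k[f]\le\eta$ in at least $K-r>K/2$ blocks.

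Now let $\Gamma$ and $\Gamma'$ both satisfy (a) and (b), and put $\Delta=\Gamma'-\Gamma$ and $t=\|\Delta\|_{\max}$. Let $f$ be a summand of $e_u$ for $\Gamma$, and let $f'$ be a summand of $e_v$ for $\Gamma'$. Two majorities intersect, so for some $k$ the matrices $A=S_k-\Gamma$ and $A'=S_k-\Gamma'$ satisfy $A[f]\le\eta$ and $A'[f']\le\eta$. Since $A-A'=\Delta$, we also have $A[f']\le\eta+\ell^2t$.

For $0<\theta\le1$, applying (a) to $f\pm\theta f'$ gives
$$2\theta|f^{\mathrm T}Af'|\le3\eta+\theta^2\ell^2t.$$
Exchanging the roles of $\Gamma$ and $\Gamma'$ gives the same bound for $A'$. Hence $|f^{\mathrm T}\Delta f'|\le3\eta/\theta+\theta\ell^2t$. Summing over at most $\ell^2$ pairs $(f,f')$ and maximizing over $u$ and $v$ yields
$$t\le3\ell^2\eta/\theta+\theta\ell^4t.$$
The choice $\theta=1/(2\ell^4)$ gives $t\le12\ell^6\eta$, which is the stated bound. □

## 5. DISCUSSION

### 5·1. *Conditions of the theorems*

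The laws used for Theorem 1 have variances bounded away from zero, as required in Theorem 1 of Avella-Medina et al. (2018). The lower bound is therefore not caused by degenerate covariance matrices.

We have taken the mean to be known. If it is unknown and the central moments are bounded, the upper bounds apply to block matrices formed from halved differences of disjoint pairs of observations.

The upper bounds are for fixed $K$, and Theorem 2 assumes exact sparsity. The estimators require knowledge of the moment condition and, in Theorem 2, of $s$. They describe the information in $S_1,\ldots,S_K$, and we do not claim that they can be computed in polynomial time. We also do not claim that the powers of $L$ are optimal when $p$ is superpolynomial.

### 5·2. *Dense covariance matrices and precision matrices*

Without sparsity, our bounds do not match. For large polynomial $p$, the heavy-tail term in the max-norm lower bound is $n^{2/m-1+2/\{m(K-1)\}}$, whereas Theorem 3 has $\lfloor(K-1)/2\rfloor$ in place of $K-1$. Under four moments, the number of blocks needed for a consistent pilot estimator in every polynomial dimension is thus three, four or five.

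The pilot estimator of Theorem 3 can be used in the constrained $\ell_1$-minimization method of Cai et al. (2011), whose error analysis needs only a max-norm bound. Whether the lower bound in Theorem 1(ii) is attained over all well-conditioned sparse precision matrices remains open.

## REFERENCES

ABDALLA, P. & ZHIVOTOVSKIY, N. (2026). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.* **28**, 1809–47.

AVELLA-MEDINA, M., BATTEY, H. S., FAN, J. & LI, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* **105**, 271–84, with Supplementary Material.

AWERBUCH, B. & KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comp. Syst. Sci.* **74**, 97–114.

BICKEL, P. J. & LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

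BUBECK, S., CESA-BIANCHI, N. & LUGOSI, G. (2013). Bandits with heavy tail. *IEEE Trans. Info. Theory* **59**, 7711–7.

CAI, T. & LIU, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Am. Statist. Assoc.* **106**, 672–84.

CAI, T., LIU, W. & LUO, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Am. Statist. Assoc.* **106**, 594–607.

CAI, T. & ZHOU, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–420.

CHEN, X., XU, M. & WU, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. *Ann. Statist.* **41**, 2994–3021.

DEVROYE, L., LERASLE, M., LUGOSI, G. & OLIVEIRA, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**, 2695–725.

GÄRTNER, B. & WELZL, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comp. Geom.* **25**, 569–90.

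KE, Y., MINSKER, S., REN, Z., SUN, Q. & ZHOU, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statist. Sci.* **34**, 454–71.

LERASLE, M. & OLIVEIRA, R. I. (2011). Robust empirical mean estimators. *arXiv:* 1112.3914.

MINSKER, S. & STRAWN, N. (2017). Distributed statistical estimation and rates of convergence in normal approximation. *arXiv:* 1704.02658.

OLIVEIRA, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Prob. Theory Rel. Fields* **166**, 1175–94.

RAHMANI, M. R., YASSAEE, M. H. & AREF, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. *arXiv:* 2507.16953.
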